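# The Minimax Generation Error of Distributed Diffusion Models under Communication and Memory Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a diffusion model be trained by workers that store and transmit only a limited number of bits? We determine the answer up to absolute constants, in the worst case over model classes. Suppose that $N$ workers each draw $m$ samples from the same law on the ball of radius $\sqrt d$, and that this law belongs to a known class described by $D$ bits. Each worker has $M$ bits of memory, and together they send $B$ bits over any number of rounds. Let $C=\frac d2\log_2\frac1{1-e^{-2\delta}}$ be the capacity of the forward process at the early-stopping time $\delta$. If $C$ exceeds an absolute constant, $D\ge C$, and $Nm\le 2^{c_0C}$ for a small absolute $c_0>0$, then the minimax KL generation error is
$$\Theta\big(\min\{C,\,D/k_*\}\big),\qquad k_*=\min\{Nm,\ B/C+\min(m,M/C)\}.$$
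Hence, in the worst case, no interactive training method improves by more than a constant factor on storing or forwarding compressed noisy samples. We also identify the constant when $\delta$ is fixed, memory is unlimited, $\log(Nm)=o(d)$ and $1\ll D/k_*\ll d$: the error is then $(1+o(1))D/k_*$ bits. The upper bounds place no limit on computation.

## 1 Introduction

Distributed training of diffusion models rests on an appealing premise. A worker can condense many samples into a small model update, so a server should obtain the accuracy of the pooled data at a fraction of the cost of moving those data. Pruning makes the updates smaller, and local steps pack more samples into each one.

The paper *$d$-Linear Generation Error Bound for Distributed Diffusion Models* (Anonymous, n.d.) studies this premise. It considers $Q$ rounds of $S$ local steps on pruned score networks, with each parameter trained by at least $\Gamma^*$ workers. Its bound on the average squared gradient norm contains a term of order $(\Gamma^*SQ)^{-1/2}$, which suggests that local steps and additional workers are as useful as additional rounds. Its bound on the generation error, however, retains the initial training loss and a variance term that grows with $Q$. That paper leaves open how to balance resources against generation error.

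We resolve this question in the minimax sense, over all training algorithms. The governing quantity is the capacity $C$ of the forward process, which is proportional to $d$ for fixed $\delta$. About $C$ bits suffice to convey one noisy sample. We show that there are model classes for which $C$ bits are never worth more than a constant number of samples, however much data went into computing them.

All results below concern bounded data drawn from a known class of at most $2^D$ laws, with $D\ge C$, $C$ sufficiently large, and at most $2^{c_0C}$ samples in total.

- **The minimax generation error.** Theorem 1 gives matching bounds in $d,\delta,D,N,m,B$ and $M$ simultaneously. The lower bound allows unlimited interaction, persistent worker states and a server with unlimited memory. For errors up to a constant, the hard class has scores that can be approximated in randomized polynomial time.
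- **The exact exchange rate between bits and samples.** With unlimited memory, fixed $\delta$, $2^{o(d)}$ samples and error between $\omega(1)$ and $o(d)$, Theorem 2 shows that $B$ bits are asymptotically worth exactly $B/C$ samples.
- **The price of pruning.** If workers hold and upload $M$-bit submodels, the worst-case benefit of local steps stops at $S\asymp M/C$. Beyond that point the error is at least of order $\min\{C,DC/(NQM)\}$ (Corollary 1). This term is linear in $d$ for fixed $\delta$. It arises in training, so a better sampler cannot remove it.

## 2 Related Work

Convergence results for diffusion samplers take the score error as given. Chen et al. (2023) obtained polynomial bounds under weak conditions, and Benton et al. (2024) obtained a step count nearly linear in $d$. We study the error that remains with exact sampling. Transmitting noisy samples is the basis of diffusion compression (Ho et al., 2020; Theis et al., 2022). Our upper bounds combine the channel simulation of Li and El Gamal (2018) with the progressive mixture estimator (Yang and Barron, 1999). Our main contribution is the matching lower bounds.

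Communication lower bounds are well developed for Gaussian means and regression (Duchi et al., 2014; Braverman et al., 2016), and for discrete and smooth densities (Barnes et al., 2020; Acharya et al., 2021). For Gaussian means, messages of roughly the size of the model already achieve the pooled rate. Sharifnassab et al. (2021) show that nonconvex losses can be far more expensive, for one-shot protocols whose samples are arbitrary Lipschitz functions. Steinhardt et al. (2016) treat parities with a few bits per sample. Dagan and Shamir (2018) allow interaction and many samples per worker. Their parity bound needs a bias that is polynomially small in the number of hypotheses, and hence exponentially small in $D$.

The closest techniques come from memory lower bounds. From Raz (2018) and Garg, Raz and Tal (2018) we take two ideas: stop a computation when it first learns too much, and measure progress against that state. Beame et al. (2018) treat non-binary labels. Garg, Kothari, Liu and Raz (2021) conjectured that learning an $n$-bit parity with bias $\varepsilon$ needs $\Omega(n^2/\varepsilon^2)$ memory or exponentially many samples. Two recent preprints prove this conjecture (arXiv:2612.49123; arXiv:2612.50783). The one-worker case of our Proposition 1 is a statement of the same kind, and we claim no priority for that case.

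These streaming results do not cover general interaction. The direct one-pass simulation of our protocols needs $B+NM$ bits, which may be enough to hold all the data, whereas our bound depends on $B+M$. The direct multi-pass simulation uses one pass per round, and multi-pass bounds such as that of Lyu et al. (2023) restrict the number of passes. Our bound does not depend on the number of rounds.

## 3 Preliminaries

Logarithms and KL divergences are in base 2.

### 3.1 Diffusion models

The forward process $dX_t=-X_t\,dt+\sqrt2\,dB_t$, started from $X_0\sim q$, has marginals $q_t$. Its time reversal is driven by the score $\nabla\log q_t$ and is stopped at a time $\delta>0$. If $\hat p$ is the law of the generated sample, the *generation error* is $\mathrm{KL}(q_\delta\|\hat p)$.

Write $\sigma^2=1-e^{-2\delta}$ and $\lambda=e^{-2\delta}/\sigma^2$. Then $X_\delta=e^{-\delta}X_0+\sigma Z$ with $Z\sim\gamma:=\mathcal N(0,I_d)$. Under the power constraint $\mathbb E\|X_0\|^2\le d$, this channel has capacity
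$$C=\frac d2\log\frac1{\sigma^2}=\frac d2\log(1+\lambda).\tag{1}$$

### 3.2 Distributed learning with limited resources

Each of $N$ workers has a stream of $m$ independent samples, and $T=Nm$. The private state of a worker consists of an $M$-bit register and the sample it read most recently. All workers see a public transcript.

A *protocol* proceeds in steps. The step number and the transcript determine whether it halts and, if not, which worker acts and which of two actions it takes:

1. **Read:** take the next sample and update the register.
2. **Write:** append one bit to the transcript and update the register.

Updates and written bits are arbitrary functions of the acting worker's state, the new sample if there is one, the transcript and the step number. There are at most $B$ writes. At the end, a worker determined by the transcript outputs a law $\hat p$ as a function of the transcript and its state. Every rule may depend on an unlimited shared random string.

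A server can compute any function of the transcript, so its memory and its messages to the workers are free. We allow $M=\infty$, in which case workers can keep their datasets and revisit them at will. Finite-precision local SGD with any masks and any aggregation rule is a protocol of this form.

## 4 Distributed Learning of Diffusion Models with Limited Resources

**Assumption 1 (Bounded data).** *All data laws are supported on $\{x:\|x\|^2\le d\}$.*

**Assumption 2 (Finite model).** *All workers sample the same law $q$, which belongs to a known class $\mathcal Q$ with $|\mathcal Q|\le2^D$.*

**Assumption 3 (Parameter range).** *$D\ge C\ge C_{\min}$ and $Nm\le2^{c_0C}$, where $C_{\min}$ is a large absolute constant and $c_0\in(0,1)$ is a small one.*

Assumption 2 holds when the true score is realized by a network whose trainable weights occupy $D$ bits. For fixed $\delta$, Assumption 3 asks for a model of $\Omega(d)$ bits and a dataset that is not exponentially large in $d$.

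Define the minimax generation error and the effective sample size by
$$\mathcal R=\sup_{\mathcal Q}\ \inf_{\text{protocol}}\ \max_{q\in\mathcal Q}\ \mathbb E\,\mathrm{KL}(q_\delta\|\hat p),\qquad k_*=\min\Big\{Nm,\ \frac BC+\min\Big(m,\frac MC\Big)\Big\},$$
where the supremum is over classes satisfying Assumptions 1 and 2.

**Theorem 1.** *Under Assumptions 1–3, there is an absolute constant $c>0$ such that*
$$c\min\Big\{C,\frac D{k_*}\Big\}\le\mathcal R\le72\min\Big\{C,\frac D{k_*}\Big\}.$$
*Moreover, the lower bound $c\min\{1,D/k_*\}$ holds for a class on $[-1,1]^d$ with efficiently computable scores. Given the parameter and a fixed table of polynomial size, the score at any point and any time $t\ge\delta$ can be approximated within $\zeta$, with probability $0.99$, in $\mathrm{poly}(d,D,1/\delta,1/\zeta)$ arithmetic operations and exponentiations.*

The upper bound is attained by collecting about $k_*$ compressed noisy samples, either in the transcript or in one worker's memory. The next result shows that forwarding samples can be optimal even in the leading constant.

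**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Fix $\delta>0$, take $M=\infty$, and let $d\to\infty$ with $D\ge C$, $\log(Nm)=o(d)$, $D/k_*\to\infty$ and $D/k_*=o(d)$. Then*
$$\mathcal R=(1+o(1))\,\frac{D}{\min\{Nm,\ m+B/C\}}.$$

In this regime, with $N\ge2$, matching the pooled error to first order requires $(1-o(1))(N-1)mC$ bits. That is the cost of sending all the other workers' noisy datasets to one worker.

We now specialize to training with pruned submodels.

**Corollary 1.** *Let Assumptions 1–3 hold with $m=QS$. Suppose training has $Q$ rounds, in each of which every worker reads $S$ fresh samples, keeps at most $M$ bits between samples, and uploads at most $M$ bits. There is a class on which every such method has worst-case generation error*
$$\Omega\Big(\min\Big\{C,\ \frac D{NQS}+\frac{DC}{NQM}\Big\}\Big).$$
*If $M\ge6C$, a method of this form attains this order for every class.*

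**Corollary 2.** *In the setting of Corollary 1, suppose also that workers keep nothing between rounds. Suppose that the server processes uploads one at a time, and that its whole state together with one worker's register and upload fits in $M_0$ bits. Then some class forces error $\Omega(\min\{C,DC/M_0\})$.*

**Remark 1 (Size of the trained model).** The bound in Corollary 2 does not improve with $N$, $Q$ or $S$ in the range of Assumption 3. For fixed $\delta$ and $M_0=O(D)$ it is $\Omega(d)$. To guarantee error $\epsilon^2\le1$ for every class, the training state of such a method must exceed the description of the true model by a factor $\Omega(d/\epsilon^2)$.

## 5 Theoretical Guarantee

This section explains the lower bounds. Complete proofs are in Appendices B–G.

### 5.1 Proof sketch of Theorem 1

A data point encodes an address $a$ of $n=\Theta(C)$ bits together with a label, using a code that survives the forward noise. The label is correlated with $f_\theta(a)$, where $\theta$ is a random polynomial. A distribution on $\theta$ that is not highly concentrated can predict the labels of very few addresses, which we call *heavy*. Accurate generation requires a concentrated posterior.

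We stop the protocol when the transcript, possibly together with one private state, first has a large likelihood ratio against structureless data. This event has a description of about $B+M$ bits, and it is a product event across workers. We may therefore reorder the samples worker by worker, regardless of how the workers interacted. A change of measure shows that the likelihood ratios remain bounded in the new order.

We then remove the influence of the samples from last to first. A sample with a light address has negligible influence. A heavy address is so unlikely that only $O((B+M)/n)$ of them can be associated with an event of such short description.

For small label bias there is a circularity, because whether an address is heavy depends on both earlier and later samples. We break it by tossing a coin at each heavy sample. On heads we keep the sample with twice its bias, and on tails we discard it. The discarded samples can be counted by a union bound, and the kept samples are comparably few.

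### 5.2 Proof sketch of Theorem 2

We use a capacity-achieving code and random functions with $\ell$-bit labels. Consider any event of null probability $2^{-b}$ concerning one worker's data. It raises the likelihood of $\theta$ by at most about $2^{\ell b/C}$, except on parameters whose likelihood ratios sum to about $2^{\ell m}$. These bounds multiply across workers. Learning therefore requires $\ell(m+B/C)\ge(1-o(1))D$, and failure to learn costs $(1-o(1))\ell$ bits of KL divergence.

## 6 Conclusion

For bounded data and finite model classes in the range of Assumption 3, the worst-case generation error is determined by the number of noisy samples that fit in the transcript and in one worker's memory. The capacity of the forward process converts bits into samples. Any guarantee that pruned updates or local steps do substantially better must use structure in the model class beyond its size.

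## A Notation Table

| Notation | Description |
|---|---|
| $C$, $D$ | Forward capacity and model size, in bits |
| $N$, $m$, $T$ | Workers, samples per worker, total samples |
| $B$, $M$ | Total communication and memory per worker |
| $n$, $\ell$, $\varepsilon$ | Address length, label length, signal strength |
| $\Theta$ | Parameter set of the hard class |
| $\langle F\rangle$ | Average of $F(\theta)$ over uniform $\theta\in\Theta$ |
| Density of $\Sigma\subseteq\Theta$ | $\langle\mathbf 1_\Sigma\rangle$ |
| $P_\theta$, $P_\circ$ | Law of the samples under $\theta$, and the uniform law |

## B Forwarding Noisy Samples

We use the Poisson functional representation (Li and El Gamal, 2018; see also Li and Anantharam, 2021). Let $Y_1,Y_2,\ldots$ be i.i.d. with law $\gamma$, and let $\tau_1<\tau_2<\cdots$ be an independent unit-rate Poisson process. If $P$ has density $w$ with respect to $\gamma$, then $I=\arg\min_i\tau_i/w(Y_i)$ satisfies
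$$Y_I\sim P,\qquad\mathbb E[I\mid Y_I=y]\le1+w(y).\tag{2}$$
A worker holding $x$ applies this to $P=\mathcal N(e^{-\delta}x,\sigma^2I_d)$, with fresh shared randomness for each sample. Anyone who knows $I$ then has a sample from $q_\delta$.

Given $k$ such samples, put the uniform prior on $\mathcal Q$. Let $\hat p$ be the average of the Bayes predictive laws after $0,1,\ldots,k$ samples. Convexity and the chain rule give
$$\mathbb E\,\mathrm{KL}(q_\delta\|\hat p)\le\frac1{k+1}\mathrm{KL}\Big(q_\delta^{\otimes(k+1)}\Big\|\frac1{|\mathcal Q|}\sum_{q'\in\mathcal Q}(q'_\delta)^{\otimes(k+1)}\Big)\le\frac D{k+1}.\tag{3}$$
This $\hat p$ is the time-$\delta$ marginal of a mixture of members of $\mathcal Q$, so the exact reverse process of that mixture generates it. Convexity and the Gaussian KL formula also give
$$\mathrm{KL}(q_\delta\|\gamma)\le C.\tag{4}$$

**Lemma 1.** *Under Assumptions 1–3, for $1\le k\le T$, messages of at most $6C$ bits from each of $k$ samples suffice for error $3D/k$.*

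*Proof.* Since $\|x\|^2\le d$ and $\exp(e^{-2\delta})\le\sigma^{-2}$,
$$\mathbb E_Pw=(\sigma^2(2-\sigma^2))^{-d/2}\exp\frac{e^{-2\delta}\|x\|^2}{2-\sigma^2}\le\sigma^{-3d}=2^{3C}.$$
By (2), $\Pr(I>2^{5C})\le2\cdot4^{-C}$. Send $I$ if $I\le2^{5C}$, and an overflow symbol otherwise. Output $\gamma$ if any overflow occurs, and the estimator of (3) otherwise. The error is at most $D/(k+1)+2kC4^{-C}$. This is at most $3D/k$, because $k\le2^C$ and $C\le D$. ∎

## C The Hard Model Class

### C.1 Embedding strings into data

**Lemma 2.** *There is an absolute $c_*\in(0,1)$ such that the following holds for $C\ge C_{\min}$ and $n=\lfloor c_*C/8\rfloor$. There is a map $\mathrm{Enc}:\{0,1\}^{2n}\to[-1,1]^d$ such that every string $x$ can be decoded from $e^{-\delta}\mathrm{Enc}(x)+\sigma Z$ with error probability at most $1/4$. The map sends disjoint groups of bits to disjoint blocks of coordinates, using a table of at most $32C(1+\lambda)$ codewords.*

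*Proof.* Let $\beta=\mathbb E\exp(-\lambda(\xi-\xi')^2/8)$, where $\xi,\xi'$ are independent and uniform on $[-1,1]$. As a function of $\lambda$, the ratio $\log(1/\beta)/\log(1+\lambda)$ is positive and continuous, with limits $1/12$ at $0$ and $1/2$ at infinity. Hence $\beta\le(1+\lambda)^{-c_*}$ for an absolute $c_*\in(0,1)$.

Let $b$ be the least integer with $c_*bC/d\ge\log C+5$. For large $C$ we have $b\le d$. Put $k=\lfloor c_*bC/d\rfloor$. Minimality of $b$ gives $2^k\le32C(1+\lambda)$.

Draw $2^{k+1}$ independent uniform codewords in $[-1,1]^b$. Maximum likelihood prefers a codeword $u'$ to the transmitted $u$ with probability at most $\exp(-\lambda\|u-u'\|^2/8)$. The expected average error is therefore at most $2^{k+1}\beta^b\le2^{1-k}$. Fix a code achieving this and keep its better half, which has maximal error at most $2^{2-k}\le1/(4C)$.

Use this code on $\lfloor d/b\rfloor\le C$ blocks. The total error is at most $1/4$, and the blocks carry at least $c_*C/4\ge2n$ bits. Set unused bits and coordinates to zero. ∎

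### C.2 Polynomial labels

Let $\mathbb F$ be the field with $2^n$ elements and let $\kappa\ge2$ be even. Let $\Theta$ be the set of polynomials over $\mathbb F$ of degree less than $\kappa$, and put $D_0=\kappa n=\log|\Theta|$. Let $f_\theta(a)$ be the first $\ell$ bits of $\theta(a)$. For uniform $\theta$, these labels are uniform and $\kappa$-wise independent.

On $\mathcal X=\mathbb F\times\{0,1\}^\ell$, let $P_\circ$ be uniform and define
$$z_\theta(a,y)=2^\ell\mathbf 1\{f_\theta(a)=y\}-1,\qquad dP_\theta=(1+\varepsilon z_\theta)\,dP_\circ.$$
We use the same symbols for the laws of independent samples. Let $q^\theta$ and $q^\circ$ be the images of $P_\theta$ and $P_\circ$ under $\mathrm{Enc}$, after padding with zeros. We take the decoder to have values in $\mathcal X$.

In the rest of this appendix and in Appendix D, $n$ exceeds a large absolute constant and
$$U=2^{n/10^4},\qquad\Lambda=2^{D_0/100}\ge U^{200},\qquad T,\ \kappa,\ 2^\ell,\ 1/\varepsilon\le U.\tag{5}$$
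We use two types of class, each with an integer $r$:

- **Type I:** $\ell=1$, $\varepsilon^2\le10^{-9}$, and $r=\lfloor10^{-9}D_0/\varepsilon^2\rfloor$.
- **Type II:** $\ell\ge6$, $\varepsilon=1$, and $r=\lfloor D_0/(200\ell)\rfloor$.

In both types $nr\ge D_0$. In Type I, also $r\ge D_0$.

Call an address $a$ *heavy* for a probability measure $\mu$ on $\Theta$ if $|\mathbb E_\mu z_\theta(a,y)|>1/U$ for some $y$.

**Lemma 3.** *If $\mu$ has density at most $\Lambda^6$ with respect to the uniform measure, then at most $2^{n/4}$ addresses are heavy for $\mu$.*

*Proof.* Let $a_1,\ldots,a_h$ be the heavy addresses. Choose labels $y_i$ and signs $s_i$ so that $Y=\sum_is_iz_\theta(a_i,y_i)$ has $\mathbb E_\mu Y\ge h/U$. Under the uniform measure, the summands are centered and $\kappa$-wise independent, and each ranges in an interval of length $2^\ell$. So $\langle Y^\kappa\rangle$ equals the corresponding moment for fully independent summands. Symmetrization and Khintchine's inequality bound it by $(\kappa h4^\ell)^{\kappa/2}$. By Jensen's inequality,
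$$(h/U)^\kappa\le\mathbb E_\mu Y^\kappa\le\Lambda^6(\kappa h4^\ell)^{\kappa/2}.$$
Thus $h\le2^{0.12n}\kappa4^\ell U^2\le2^{0.12n}U^5\le2^{n/4}$. ∎

### C.3 One output fits few parameters

**Lemma 4.** *Let $\Delta_0=\varepsilon^2/128$ in Type I and $\Delta_0=\ell/4$ in Type II. For every law $p$ on $\mathbb R^d$, the set $\Phi(p)=\{\theta:\mathrm{KL}(q^\theta_\delta\|p)<\Delta_0\}$ has density less than $\Lambda^{-2}$.*

*Proof.* Suppose not. Then Lemma 3 applies to the uniform measure $\mu$ on $\Phi(p)$. Write $\hat x$ for the decoded string.

*Type I.* Here $z_\theta=\pm1$. Testing against $z_\theta(\hat x)$ gives, for every $\theta$,
$$\|q^\theta_\delta-q^\circ_\delta\|_1\ge\varepsilon\,\mathbb E_\circ[z_\theta(x)z_\theta(\hat x)]\ge\varepsilon/2.$$
By Pinsker's inequality, $\|q^\theta_\delta-p\|_1\le\varepsilon/8$ on $\Phi(p)$. The mixture $\bar q=\mathbb E_\mu q^\theta_\delta$ therefore also satisfies $\|\bar q-p\|_1\le\varepsilon/8$. Lemma 3 gives $\|\bar q-q^\circ_\delta\|_1\le\varepsilon(1/U+2^{-3n/4})\le\varepsilon/8$. The triangle inequality yields $\varepsilon/2\le3\varepsilon/8$, a contradiction.

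*Type II.* Let $E_\theta$ be the event that $\hat x=(a,f_\theta(a))$ for some address $a$ that is not heavy. Then $q^\theta_\delta(E_\theta)\ge3/4-2^{-3n/4}\ge1/2$. At an address that is not heavy, every label has $\mu$-probability at most $2^{1-\ell}$. Hence $p(E_\theta)\le2^{1-\ell}$ for some $\theta\in\Phi(p)$. For this $\theta$, data processing gives
$$\mathrm{KL}(q^\theta_\delta\|p)\ge q^\theta_\delta(E_\theta)(\ell-1)-1.\tag{6}$$
The right side is at least $(\ell-3)/2\ge\ell/4$, a contradiction. ∎

### C.4 Small subsets of the data are uninformative

The next lemma holds for all small subsets at once, so the subset may be chosen after seeing the data. It plays the role of Chang's lemma in Fourier analysis, and its proof uses Maurey's sampling argument.

**Lemma 5.** *In Type I, the $T$ samples have the following property with $P_\circ$-probability at least $1-2^{-D_0}$. For every set $J$ of at most $r$ sample positions, the set*
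$$\Sigma_J=\Big\{\theta:\prod_{i\in J}(1+2\varepsilon z_\theta(x_i))>\Lambda^{1/2}\Big\}$$
*has density less than $\Lambda^{-6}$.*

*Proof.* Put $\rho_0=10^6\varepsilon$. Consider the levels $\rho=2^s\rho_0\le1$ with $s=0,1,\ldots$; there are at most $n$ of them. Let $L_\rho=\lceil18(n+1)/\rho^2\rceil\le20n/\rho^2$. A *$\rho$-container* is a set of at most $2^{n/4}$ addresses that has the form
$$\Big\{a:\Big|\frac1{L_\rho}\sum_{l=1}^{L_\rho}z_{\theta_l}(a,0)\Big|\ge\frac{2\rho}3\Big\}\tag{7}$$
for some $\theta_1,\ldots,\theta_{L_\rho}$. There are at most $2^{20nD_0/\rho^2}$ such containers.

A fixed container holds the addresses of $k$ or more samples with probability at most $(T2^{-3n/4})^k\le2^{-nk/2}$. Take $k=\lceil42D_0/\rho^2\rceil$. Outside an event of probability $n2^{-nD_0}\le2^{-D_0}$, every $\rho$-container at every level holds at most $42D_0/\rho^2$ samples. Assume this from now on.

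Suppose that $\Sigma_J$ has density at least $\Lambda^{-6}$. Let $\bar z$ be the average of $z_\theta$ over $\Sigma_J$, and note that $\bar z(a,1)=-\bar z(a,0)$. By Hoeffding's inequality and a union bound over $a$, some $L_\rho$ elements of $\Sigma_J$ have an empirical average within $\rho/3$ of $\bar z$ everywhere.

The resulting set (7) includes all addresses with $|\bar z|\ge\rho$. Its members satisfy $|\bar z|\ge\rho/3>1/U$, so it is a container by Lemma 3. Thus at most $42D_0/\rho^2$ samples have $|\bar z(x_i)|\ge\rho$. Summing over levels,
$$\sum_{i\in J}|\bar z(x_i)|\le\rho_0r+\sum_\rho2\rho\,\frac{42D_0}{\rho^2}\le\rho_0r+\frac{168D_0}{\rho_0}.$$
Hence $2\varepsilon\sum_{i\in J}\bar z(x_i)\le(0.002+0.000336)D_0<D_0/300$. But every $\theta\in\Sigma_J$ satisfies $2\varepsilon\sum_{i\in J}z_\theta(x_i)>\frac12\ln\Lambda>D_0/300$. Averaging over $\Sigma_J$ gives a contradiction. ∎

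## D Lower Bound for Interactive Protocols

In this appendix, $\Pr$ refers to a uniform $\theta$ and samples drawn from $P_\theta$.

### D.1 Events with short descriptions

Let $\omega$ be an event determined by the samples. A *reading scheme* for $\omega$ consists of:

- an ordered list of distinct sample positions, whose values we relabel $x_1,\ldots,x_L$;
- states $v_0,\ldots,v_L$, where $v_0$ is constant, $v_i$ is a function of $(v_{i-1},x_i)$, and $v_L=\mathbf 1_\omega$.

The number of possible states is unrestricted. Let $G_i$ be the ratio $P_\theta(v_i=v)/P_\circ(v_i=v)$, evaluated at the realized state $v$.

**Lemma 6.** *Let $\Omega$ be a family of at most $2^{nr/16}$ disjoint events, each with its own reading scheme. Let $\phi_\omega:\Theta\to\{0,1\}$ satisfy $\sum_\omega P_\circ(\omega)\langle\phi_\omega\rangle\le1/\Lambda$. Then*
$$\sum_{\omega\in\Omega}\Pr\big(\omega,\ \phi_\omega(\theta)=1,\ G_i\le\Lambda^4\text{ for all }i<L\big)\le3\Lambda^{-1/2}.\tag{8}$$

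*Proof.* Fix $\omega$ with $P_\circ(\omega)>0$. For $i<L$ define
$$h_i(v,\theta)=\frac{P_\theta(v_i=v,\ G_{i'}\le\Lambda^4\text{ for all }i'\le i)}{P_\circ(v_i=v)}.$$
Define $h_L$ in the same way, imposing the constraint only for $i'<L$. Then $h_0=1$ and $h_i\le\Lambda^4$ for $i<L$. Independence of the samples gives
$$h_i(v_i,\theta)\le\mathbb E_\circ\big[h_{i-1}(v_{i-1},\theta)(1+\varepsilon z_\theta(x_i))\mid v_i\big].\tag{9}$$

**Step 1: backward weights.** Draw the samples from $P_\circ$, together with an independent sequence of fair coins. Start with $W_L\equiv1$ and $J=K=\emptyset$. For $i=L,\ldots,1$, put
$$F_i(\theta)=\phi_\omega(\theta)\,W_i(\theta)\,h_{i-1}(v_{i-1},\theta).$$
Call step $i$ *heavy* if $\langle F_i\rangle\ge1/\Lambda$ and the address of $x_i$ is heavy for the measure with density $F_i/\langle F_i\rangle$. Define a function $\psi_i$ of $\theta$ as follows.

- If the step is not heavy, set $\psi_i=1$.
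- If it is heavy in Type I, use the next coin. On heads, add $i$ to $J$ and set $\psi_i=1+2\varepsilon z_\theta(x_i)$. On tails, add $i$ to $K$ and set $\psi_i=1$.
- If it is heavy in Type II, add $i$ to $K$ and set $\psi_i=2^\ell$.

Finally, set $W_{i-1}=\min\{W_i\psi_i,\Lambda^{1/2}\}$. We have $0\le\psi_i\le U$ and $0\le F_i\le\Lambda^{9/2}$. In particular, Lemma 3 applies whenever $\langle F_i\rangle\ge1/\Lambda$.

**Step 2: there are few heavy steps.** Fix disjoint sets $J,K$, and run the recursion for $W$ with these sets prescribed. Then every $W_i$ depends only on $x_J$, and $F_i$ depends only on $x_J$ and $x_1,\ldots,x_{i-1}$.

Condition on all samples outside $K$, and reveal those in $K$ in increasing order. For $i\in K$, the function $F_i$ is known before $x_i$ is revealed. By Lemma 3, step $i$ is heavy with conditional probability at most $2^{-3n/4}$. So the actual process produces the pair $(J,K)$ with probability at most $2^{-3n|K|/4}$.

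There are at most $(2U)^k$ pairs with $|J|+|K|=k$. Summed over all $\omega$, the outcomes with $k>r$ and $|K|\ge k/4$ have probability at most
$$2^{nr/16}\sum_{k>r}\big(2U2^{-3n/16}\big)^k\le2^{nr/16}\,2^{-nr/8}\le\Lambda^{-6}.$$

An outcome with $k>r$ and $|K|<k/4$ occurs only in Type I. It requires fewer than $k/4$ tails among the first $k$ coins. By Hoeffding's inequality, this happens for some $k>r$ with probability at most $\sum_{k>r}e^{-k/8}\le8e^{-D_0/8}\le\Lambda^{-6}$. The coins are independent of the data and the events $\omega$ are disjoint. Hence
$$\sum_\omega P_\circ(\omega,\ |J|+|K|>r)\le2\Lambda^{-6}.\tag{10}$$

Let
$$e_i(\omega)=\mathbb E_\circ\big[\mathbf 1_\omega\,\langle\mathbf 1\{W_i\psi_i>\Lambda^{1/2}\}\rangle\big],$$
with $e_i(\omega)=0$ for $i>L$. Note that $W_i\psi_i\le\prod_{i'\ge i}\psi_{i'}$. Suppose there are at most $r$ heavy steps. In Type II this product is at most $2^{\ell r}\le\Lambda^{1/2}$. In Type I it is the product in Lemma 5 for the set $J\cap[i,L]$. Together with (10), this gives, for each $i$,
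$$\sum_\omega e_i(\omega)\le2\Lambda^{-6}+2^{-D_0}+\Lambda^{-6}\le4\Lambda^{-6}.\tag{11}$$

**Step 3: telescoping.** Let $V_i=\mathbb E_\circ[\mathbf 1_\omega\langle\phi_\omega W_i\,h_i(v_i,\cdot)\rangle]$. The term of (8) belonging to $\omega$ equals $V_L$.

The pair $(\mathbf 1_\omega,W_i)$ is a function of $v_i$, the samples after $i$, and the coins. Those samples and the coins are independent of $x_1,\ldots,x_i$. Therefore (9) gives
$$V_i\le\mathbb E_\circ\big[\mathbf 1_\omega\langle F_i\,(1+\varepsilon z_\theta(x_i))\rangle\big].$$
Writing $\mathbb E_{\rm coin}$ for the average over the next unused coin, we have
$$\langle F_i\,(1+\varepsilon z_\theta(x_i))\rangle\le(1+1/U)\,\mathbb E_{\rm coin}\langle F_i\psi_i\rangle+U/\Lambda.$$
Indeed, if $\langle F_i\rangle<1/\Lambda$, the last term suffices. If the step is heavy, then $\mathbb E_{\rm coin}\psi_i\ge1+\varepsilon z_\theta(x_i)$. In the remaining case the address is not heavy, so $\langle F_iz_\theta(x_i)\rangle\le\langle F_i\rangle/U$.

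Also,
$$F_i\psi_i\le\phi_\omega W_{i-1}h_{i-1}+U\Lambda^{9/2}\,\mathbf 1\{W_i\psi_i>\Lambda^{1/2}\}.$$
Combining the last three displays,
$$V_i\le(1+1/U)\big(V_{i-1}+U\Lambda^{9/2}e_i(\omega)+P_\circ(\omega)U/\Lambda\big).$$
We have $V_0\le\Lambda^{1/2}P_\circ(\omega)\langle\phi_\omega\rangle$ and $L\le U$. Iterating, summing over $\omega$ and using (11), the left side of (8) is at most
$$e\big(\Lambda^{-1/2}+4U^2\Lambda^{-3/2}+U^2\Lambda^{-1}\big)\le3\Lambda^{-1/2}.\qquad∎$$

### D.2 Reordering an interactive protocol

**Proposition 1.** *Consider a deterministic protocol on samples from $\mathcal X$, with at most $B'$ writes and private states of at most $M'$ bits, including the current sample. Suppose that $B'+M'+1\le nr/16$. If each final transcript $\pi$ is assigned a set $\Phi_\pi\subseteq\Theta$ of density at most $\Lambda^{-2}$, then $\Pr(\theta\in\Phi_\pi)\le1/2$.*

*Proof.* By (5), there are at most $T+B'\le U+n^2U^3\le U^4$ steps. The *record* of a write step is the transcript after that step. The record of a read step is the transcript together with the reader's new state. For a fixed step $u$, the possible records define at most $2^{nr/16}$ disjoint events.

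Each such event is a product $A_1\times\cdots\times A_N$. Here $A_j$ is the set of streams on which worker $j$, run against the recorded transcript, writes the bits attributed to it. For the reader in a read step, $A_j$ also requires the recorded state. For the realized record put
$$g_{u,j}=\frac{P_\theta(A_j)}{P_\circ(A_j)},\qquad Z_u=\prod_jg_{u,j}.$$

**Partial products.** Fix $u$, $\theta$ and $I\subseteq[N]$. Let $P^I$ be the law under which workers in $I$ sample from $P_\theta$ and the others sample from $P_\circ$. Every record event satisfies $P_\theta(\omega)=P^I(\omega)\prod_{j\notin I}g_{u,j}$. Summing over records gives
$$P_\theta\Big(\prod_{j\notin I}g_{u,j}<1/\Lambda\Big)\le1/\Lambda.$$
Apply this at every step, to all singletons $I$ and all sets $I=\{1,\ldots,j\}\setminus\{j'\}$. We obtain an event $\mathcal G$ with $\Pr(\mathcal G^c)\le2U^6/\Lambda$ on which, for all these $u$ and $I$,
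$$Z_u\le\Lambda\quad\Longrightarrow\quad\prod_{j\in I}g_{u,j}\le\Lambda^2.\tag{12}$$

**A reading scheme for each record.** Fix a record event $\omega$ of step $u$ with $P_\circ(\omega)>0$, and let $j_*$ be the acting worker. The record determines which samples have been read. List them worker by worker, with the workers in increasing order except that $j_*$ comes last.

After a sample $x_i$ that is not its worker's last listed sample, define $v_i$ as follows. It is "fail" if an earlier worker's stream lies outside its set $A_j$, or if the current worker contradicted the transcript before reading $x_i$. Otherwise it is the worker's state just after reading $x_i$. After a worker's last listed sample, $v_i$ records only whether all workers so far have streams in their sets $A_j$.

A worker's behavior between two reads is determined by its state and the fixed transcript. So this is a reading scheme for $\omega$.

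Suppose that $\omega$ and $\mathcal G$ occur and that $Z_{u'}\le\Lambda$ for all $u'<u$. For $i<L$, independence across workers writes $G_i$ as a product of at most two factors.

- The first is $\prod_{j\in I}g_{u,j}$, where $I$ is the set of completed workers. This set is empty or has the form $\{1,\ldots,j\}\setminus\{j_*\}$. Its factors equal those at the last write before step $u$, or equal $1$ if there was no such write. By (12), the product is at most $\Lambda^2$.
- The second is present only if $x_i$ is not its worker's last listed sample. It equals $g_{u',j}$, where $u'<u$ is the step at which worker $j$ read $x_i$. By (12), it is at most $\Lambda^2$.

Thus $G_i\le\Lambda^4$ for all $i<L$.

**Stopping.** Let $\phi_\omega(\theta)=\mathbf 1\{P_\theta(\omega)>\Lambda P_\circ(\omega)\}$. For each $\theta$, disjointness gives $\sum_\omega P_\circ(\omega)\phi_\omega(\theta)\le1/\Lambda$. By Lemma 6, the probability that $\mathcal G$ holds and $u$ is the first step with $Z_u>\Lambda$ is at most $3\Lambda^{-1/2}$.

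If there is no such step, the final transcript satisfies $P_\theta(\pi)\le\Lambda P_\circ(\pi)$. Consequently,
$$\Pr(\theta\in\Phi_\pi)\le\frac{2U^6}\Lambda+\frac{3U^4}{\Lambda^{1/2}}+\Lambda\cdot\Lambda^{-2}\le\frac12.\qquad∎$$

## E Proof of Theorem 1

**Upper bound.** The workers can write the messages of Lemma 1 for $\min\{Nm,\lfloor B/(6C)\rfloor\}$ samples. Alternatively, one worker can store them for $\min\{m,\lfloor M/(6C)\rfloor\}$ samples. The larger count is at least $\lfloor k_*/12\rfloor$.

If $k_*\ge12$, this count is at least $k_*/24$, so Lemma 1 gives error at most $72D/k_*$. Error $C$ is always achievable by (4). This also covers $k_*<12$, since $D\ge C$.

**Lower bound.** Put
$$\bar k=\max\{1,k_*\},\qquad D'=\min\{D,C\bar k\},\qquad\Delta=D'/\bar k.$$
Since $D\ge C$, we have $\Delta=\min\{C,D/k_*\}$ and $C/T\le\Delta\le C$. Take $n$ from Lemma 2, and let $\kappa$ be the largest even integer with $\kappa n\le D'$. Then $2\le\kappa\le CT/n$ and $D'/2\le D_0\le D$.

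Put the uniform prior on $\theta$. It suffices to bound the Bayes risk for each fixed value of the shared random string, so take the protocol to be deterministic. A sample from $q^\theta$ is equivalent to a string of $n+\ell\le C$ bits. We convert the protocol into one whose output depends only on the transcript.

- If $k_*=Nm$, write all samples on the transcript.
- Otherwise, represent each private state either directly or by the list of samples read, whichever is shorter. This takes $M'\le\min\{M+C,mC\}$ bits. Let the output worker write its state at the end, so that $B'=B+M'$.

In both cases $B'+M'+1\le5C\bar k\le10CD_0/\Delta$. Since $C/n$ is bounded by an absolute constant, the budget condition of Proposition 1 holds whenever
$$r\ge AD_0/\Delta\tag{13}$$
for a suitable absolute constant $A$.

Choose a small absolute constant $c_1>0$. If $c_1\Delta\ge6$, use Type II with $\ell=\lfloor c_1\Delta\rfloor$. Otherwise use Type I with $\varepsilon^2=c_1\min\{1,\Delta\}$. For small enough $c_1$, both choices satisfy (13), the conditions of their type, and $2^\ell\le U$. The other conditions in (5) follow from $\kappa=O(T)$, $1/\varepsilon=O(\sqrt T)$ and Assumption 3, once $c_0$ is small and $C_{\min}$ is large.

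Apply Proposition 1 to the sets $\Phi(\hat p)$ of Lemma 4. With probability at least $1/2$, the generation error is at least $\Delta_0=\Omega(\Delta)$. This proves the lower bound.

**Computing the scores.** The Type I choice above is valid for every $\Delta$, and it gives the bound $\Omega(\min\{1,\Delta\})$. Let $\nu$ be the posterior of the string $x$ given $X_t=\xi$ under the uniform prior $P_\circ$. By Lemma 2, $\nu$ is a product over blocks, and it can be sampled using the table of codewords. Tweedie's formula gives
$$\nabla\log q^\theta_t(\xi)=\frac1{1-e^{-2t}}\left(e^{-t}\,\frac{\mathbb E_\nu[\mathrm{Enc}(x)(1+\varepsilon z_\theta(x))]}{\mathbb E_\nu[1+\varepsilon z_\theta(x)]}-\xi\right).$$
The weights lie in $[1/2,3/2]$, the coordinates of $\mathrm{Enc}(x)$ lie in $[-1,1]$, and computing $z_\theta$ takes one polynomial evaluation. By Hoeffding's inequality, $\mathrm{poly}(d,1/\delta,1/\zeta)$ draws from $\nu$ give accuracy $\zeta$ with probability $0.99$. The table has polynomial size because $\lambda\le1/(2\delta)$. ∎

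## F Proof of Theorem 2

Write $\Delta=D/k_*$ and fix $\eta\in(0,1/10)$. Here $C=\Theta(d)$ and $k_*\ge C/\Delta\to\infty$. Also $\log D=o(d)$, because $D\le\Delta T$.

**Upper bound.** In (2), for $Y=e^{-\delta}x+\sigma Z$,
$$\log w(Y)=C+\frac{\|Y\|^2-\|Z\|^2}{2\ln2}.$$
Since $\mathbb E\|Y\|^2\le d=\mathbb E\|Z\|^2$, Gaussian concentration gives $\log w(Y)\le(1+\eta/2)C$ with probability $1-e^{-\Omega(d)}$, uniformly in $x$. By (2) and Markov's inequality, a fixed-length message of at most $(1+\eta)C$ bits conveys $I$ with overflow probability $e^{-\Omega(d)}$.

Worker 1 adds noise to its own $m$ samples and receives $\min\{(N-1)m,\lfloor B/((1+\eta)C)\rfloor\}$ further noisy samples. It thus has at least $k_*/(1+\eta)-1$ of them. It outputs $\gamma$ if an overflow occurs, and the estimator of (3) otherwise. The error is at most $(1+\eta)\Delta+CTe^{-\Omega(d)}=(1+\eta)\Delta+o(1)$.

**Lower bound.** If $k_*=Nm$, give all samples to a single worker and set $B=0$. This cannot increase the optimal error, and it leaves $k_*$ and $T$ unchanged. So we may assume $k_*=m+B/C$, and in particular $B\le CT$. Put
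$$n=\lfloor(1-\eta)C\rfloor,\qquad\ell=\lfloor(1-6\eta)\Delta\rfloor,\qquad\alpha=\frac\ell{(1-\eta)n}=o(1).$$
For large $d$ we have $n+\ell\le(1-\eta/2)C$. By Shannon's coding theorem for the Gaussian channel, strings of $n+\ell$ bits can be embedded in the ball of radius $\sqrt d$ with maximal decoding error $o(1)$ at time $\delta$.

*Step 1: a random class.* Let $|\Theta|=2^D$, and choose all labels $f_\theta(a)\in\{0,1\}^\ell$, for $a\in\{0,1\}^n$, independently and uniformly. Let $P_\theta$ be uniform on the graph of $f_\theta$, and let $q^\theta$ be its image under the embedding. Call $\Sigma\subseteq\Theta$ *large* if $|\Sigma|\ge2^{\eta D}$. In this proof, $a$ is *heavy* for $\Sigma$ if some label is taken at $a$ by more than $(1+1/T)2^{-\ell}|\Sigma|$ members of $\Sigma$.

Fix a large set of size $s$, and put $H=10D2^\ell T^2=2^{o(d)}$. By Chernoff's bound, the addresses are independently heavy with probability at most $2^\ell\exp(-s2^{-\ell}/(3T^2))$. Since $s\ge2^{\Omega(d)}$, the probability that $H$ or more are heavy is at most
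$$2^{(n+\ell)H}\exp\Big(-\frac{Hs2^{-\ell}}{3T^2}\Big)\le e^{-2Ds}.$$
There are at most $2^{Ds}$ sets of size $s$. By a union bound, we can fix the labels so that every large set has fewer than $H$ heavy addresses.

*Step 2: one worker.* Let $A$ be a nonempty set of streams of length $m$, and put $g(\theta)=P_\theta(A)/P_\circ(A)$. We claim that
$$\sum_\theta g(\theta)\,\mathbf 1\{g(\theta)>e^{3/N}P_\circ(A)^{-\alpha}\}\le2N\,2^{\ell m+\eta D}.\tag{14}$$

Let $\Sigma$ be the set of $\theta$ counted in (14), and let $\Sigma_i$ consist of its members that agree with the first $i$ samples. Let $k$ count the indices $i$ for which $\Sigma_{i-1}$ is large and the $i$-th address is heavy for it. Considering separately whether $\Sigma_m$ is large, we get
$$2^{\ell m}|\Sigma_m|\le(1+1/T)^m2^{\ell k}|\Sigma|+2^{\ell m+\eta D}.\tag{15}$$

Under $P_\circ$, each index is counted with conditional probability at most $H2^{-n}$. Hence
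$$\mathbb E_\circ2^{(1-\eta)nk}\le(1+H2^{-\eta n})^m\le(1+1/T)^m\le e^{1/N}.$$
Jensen's inequality then gives $\mathbb E_\circ[2^{\ell k}\mid A]\le e^{1/N}P_\circ(A)^{-\alpha}$. Averaging (15) over $A$,
$$\sum_{\theta\in\Sigma}g(\theta)\le e^{2/N}P_\circ(A)^{-\alpha}|\Sigma|+2^{\ell m+\eta D}\le e^{-1/N}\sum_{\theta\in\Sigma}g(\theta)+2^{\ell m+\eta D}.$$
Since $1-e^{-1/N}\ge1/(2N)$, the claim follows.

*Step 3: interaction.* Fix the shared randomness and take $\theta$ uniform. A partial transcript $\pi$ is a product event $\prod_jA_j$, with likelihood factors $g_j$. Stop when some $g_j$ first exceeds $e^{3/N}P_\circ(A_j)^{-\alpha}$.

A write changes only the writer's set. So at the stopping write, the other factors have product at most $e^3P_\circ(\pi)^{-\alpha}$. For any family of at most $2^B$ disjoint transcript events, Hölder's inequality gives $\sum_\pi P_\circ(\pi)^{1-\alpha}\le2^{\alpha B}$. By (14), the probability of stopping at a given write is at most
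$$2e^3N\,2^{\alpha B+\ell m+\eta D-D}.$$

For any law $p$, the set $\Phi(p)=\{\theta:\mathrm{KL}(q^\theta_\delta\|p)<(1-\eta)\ell\}$ is not large. Otherwise the argument for (6), now with $q^\theta_\delta(E_\theta)=1-o(1)$, would give a member with divergence at least $(1-o(1))(\ell-1)-1$. This is impossible, because $\ell\to\infty$.

The output depends on the final transcript and one worker's data. If the protocol has not been stopped, this pair has likelihood ratio at most $e^3P_\circ(\pi)^{-\alpha}2^{\ell m}$. Combining these bounds,
$$\Pr(\theta\in\Phi(\hat p))\le e^3(2NB+1)\,2^{\alpha B+\ell m+\eta D-D}.$$

For large $d$,
$$\alpha B+\ell m\le\frac{\ell k_*}{(1-\eta)^3}\le\frac{1-6\eta}{1-3\eta}\,D\le(1-3\eta)D.$$
The probability above is therefore at most $2^{o(d)-2\eta D}=o(1)$. It follows that $\mathcal R\ge(1-o(1))(1-\eta)(1-6\eta)\Delta$. Letting $\eta\to0$ completes the proof. ∎

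## G Proof of Corollaries 1 and 2

For Corollary 1, take $m=QS$ and $B=NQM$. Then $k_*\le2NQ\min\{S,M/C\}$, and Theorem 1 gives the lower bound. If $M\ge6C$, each worker can upload the messages of Lemma 1 for $\min\{S,\lfloor M/(6C)\rfloor\}$ samples in each round. Lemma 1 and (4) then give the matching upper bound.

For Corollary 2, a single worker with an $M_0$-bit register can simulate the server and then each worker in turn, reading $NQS$ samples in total. Apply Theorem 1 with one worker and $B=0$, so that $k_*\le M_0/C$. ∎

## H Some Additional Discussion

**Scope of the lower bounds.** The bounds hold for identically distributed workers and for arbitrary output laws. They therefore apply to any model of heterogeneity that includes the identical case, and to any score architecture or sampler. They are worst-case statements: the hard class is constructed and depends on the resource budget. Particular classes, such as Gaussian location families, can be much cheaper to learn.

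**Scope of the upper bounds.** The estimator may take exponential time and offers no privacy guarantee. We count the error of the exact reverse process and do not analyze its discretization. The upper bounds are proved for identically distributed workers.

**Limitations and future work.** Efficient score evaluation is established only for the class that gives the bound $\Omega(\min\{1,D/k_*\})$. The exact constant is established only for unlimited memory and errors between $\omega(1)$ and $o(d)$. We leave open the constant for vanishing error or finite memory, and the rate for exponentially large datasets.
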